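# Lossy Maximum Likelihood Estimation: A Criterion for Universal Consistency, and Minimax Rates for Bounded Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given data $X_1^n$ and a distortion level $D$, a lossy maximum likelihood estimator (lossy MLE) is a distribution on the reproduction alphabet,

$$\hat Q_n\in\arg\min_Q\Big[-\log Q^n(B(X_1^n,D))\Big],$$

where $B(X_1^n,D)$ is the distortion-ball around the data. Harrison and Kontoyiannis proved its strong consistency for a compact reproduction alphabet and a continuous distortion function $\rho$. We strengthen their theorem in two ways.

First, for standard Borel alphabets and separable $\rho$, lossy MLEs are consistent for all stationary ergodic sources (one boundary value of $D$ excepted) *if and only if* the functions $e^{-\rho(\cdot,y)}$ form a universal Glivenko–Cantelli class. Consistency is defined through codebook rates, and is equivalent to weak convergence in the compact, continuous case.

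Second, for i.i.d. sources, bounded $\rho$, and $D$ interior to the range where the rate-distortion function is positive and finite, we bound the excess rate of the codebook generated by $\hat Q_n$. It is of order $k/n$ for $k$ reproduction letters, $n^{-(V+2)/(2V+2)}$ when $\rho$ has covering exponent $V$, and $1/n$ for squared error on an interval. No estimator has a better worst-case order for $k$ letters with $4\le k\le\sqrt n/2$, for Hölder distortions on a cube, or for squared error on an interval.

## 1 Introduction

In lossless compression, choosing the model with the shortest ideal code-length is the same as maximizing the likelihood. In lossy compression, a random codebook drawn from $Q^n$ describes $x_1^n$ to within distortion $D$ with about

$$-\log Q^n(B(x_1^n,D))\quad\text{nats};\tag{1.1}$$

see [10]. Harrison and Kontoyiannis [6] called the minimizers of (1.1) lossy MLEs. Their main result, [6, Theorem 4.1], assumes a compact reproduction alphabet $T\subset\mathbb R^d$, continuity of $\rho(x,\cdot)$, and $\inf_y\rho(x,y)\le D$. It states that, for a stationary ergodic source, lossy MLEs converge weakly to the set of optimal reproduction distributions.

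The underlying epi-convergence argument is developed further in [3][4]. In [7] it yields consistency of related estimators under a continuity condition and a relative compactness condition, which allow $T=\mathbb R^d$. Madiman and Kontoyiannis [12] study second-order behavior and model selection in parametric families. Yang, Eckstein, Nutz and Mandt [21] obtain $n^{-1/2}$ bounds for estimating the optimal *value* of the fixed-slope problem under squared error. We know of no earlier necessary condition for consistency at a fixed distortion level, and of no earlier rate for the nonparametric lossy MLE.

We address two questions. For which distortion functions are lossy MLEs consistent for every source? How much compression is lost by using a lossy MLE in place of an optimal distribution? Theorem 4.1 answers the first for separable $\rho$. Theorems 4.2 and 4.4 give upper and minimax lower bounds for the second, for i.i.d. sources, bounded $\rho$ and interior $D$.

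Two features separate the second question from classical estimation. The criterion (1.1) is not a sum over observations, and the slope in its large deviations approximation depends on $Q$. Section 3 shows that both can be controlled uniformly near the optimum, without assuming that the optimal distribution exists, is unique, or has full support.

## 2 Lossy Likelihoods and Codebook Rates

Let the source alphabet $S$ and the reproduction alphabet $T$ be standard Borel spaces, and let $\rho:S\times T\to[0,\infty)$ be measurable. Throughout, $\rho$ is *separable*: there is a countable $T_0\subset T$ such that each $\rho(\cdot,y)$ is the pointwise limit of a sequence $\rho(\cdot,y_j)$ with $y_j\in T_0$.

Let $\Theta$ be the set of all probability measures on $T$. The source has marginal $P$, the empirical distribution of $X_1^n$ is $P_n$, and $\mu f:=\int f\,d\mu$. [Logarithms are natural.] Put

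$$B(x_1^n,D):=\Big\{y_1^n:\sum_i\rho(x_i,y_i)\le nD\Big\},\qquad L_n(Q):=-\frac1n\log Q^n(B(X_1^n,D)).$$

An *$\epsilon$-lossy MLE* is a $Q$ with $L_n(Q)\le\inf_\Theta L_n+\epsilon$. It is *exact* if $\epsilon=0$. A sequence of *approximate lossy MLEs* is a sequence of $\epsilon_n$-lossy MLEs with $\epsilon_n\to0$.

For $s\ge0$ define

$$Z_{Q,s}(x):=\int e^{-s\rho(x,y)}Q(dy),\qquad F(\mu,Q,s):=-sD-\mu\log Z_{Q,s},$$

$$R(\mu,Q,D):=\sup_{s\ge0}F(\mu,Q,s),\qquad R(P,D):=\inf_{Q\in\Theta}R(P,Q,D).$$

The function $F$ is concave in $s$ and vanishes at $s=0$, and $R(P,D)$ is the first-order rate-distortion function [5, Proposition 1]. Write $\mathcal Q^*$ for the set of minimizers of $R(P,\cdot,D)$. Chernoff's bound gives

$$L_n(Q)\ge R(P_n,Q,D).\tag{2.1}$$

Let $\rho_Q(x)$ be the $Q$-essential infimum of $\rho(x,\cdot)$. The next result identifies $R(P,Q,D)$ as the rate of a random codebook.

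**Theorem 2.1. (Generalized AEP)** [5, Theorems 2 and 3] *If the source is stationary and ergodic and $R(P,Q,D)<\infty$, then $L_n(Q)\to R(P,Q,D)$ a.s., unless $D=P\rho_Q$ and $\rho_Q$ is not $P$-a.s. constant.*

A class $\mathcal G$ is *universal Glivenko–Cantelli* if $\sup_{g\in\mathcal G}|(P_n-P)g|\to0$ a.s. for every i.i.d. source.

**Theorem 2.2. (Universal Glivenko–Cantelli classes)** [19, Theorem 1.3] *Let $\mathcal G$ be a uniformly bounded class of measurable functions on $S$ with a countable pointwise dense subclass. The following are equivalent:*

1. *$\mathcal G$ is universal Glivenko–Cantelli.*
2. *For all $\mu$ and $\epsilon>0$, finitely many $\epsilon$-brackets in $L^1(\mu)$ cover $\mathcal G$.*
3. *$\mathcal G$ is totally bounded in $L^1(\mu)$ for all $\mu$.*
4. *There are no $\alpha<\beta$ and $g_1,g_2,\ldots\in\mathcal G$ such that, for every $I\subset\mathbb N$, some $x$ has $g_j(x)<\alpha$ for $j\in I$ and $g_j(x)>\beta$ for $j\notin I$.*

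By separability, $Z_{Q,s}$ can be approximated in any $L^1(\mu)$, for finitely many $s$ at once, by replacing $Q$ with finite rational mixtures of points of $T_0$. Taking $\mu$ finitely supported shows that these mixtures give a pointwise dense subclass. Taking $\mu=(P+P_n)/2$ shows that the empirical process suprema below reduce to countable ones.

## 3 Uniform Behavior of Lossy Code Lengths

In this section $0\le\rho\le1$. For $0<\kappa<1$ let

$$\mathcal P_\kappa:=\{P:\ R(P,D)\ge\kappa,\ \ R(P,D-\kappa)\le1/\kappa\}.$$

Any $P$ with $R(P,D)>0$, and $R(P,D')<\infty$ for some $D'<D$, belongs to some $\mathcal P_\kappa$. Fix $P\in\mathcal P_\kappa$ and write $R:=R(P,D)$. Positive constants $c,C$ depend only on $\kappa$ unless stated otherwise, and may change from line to line.

Let $-s^*$ be a subgradient of the convex function $R(P,\cdot)$ at $D$. Comparing with the levels $D-\kappa$ and $1$ gives $\kappa\le s^*\le\kappa^{-2}$. Define

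$$\Delta(Q):=R(P,Q,D)-R,\qquad J(Q):=F(P,Q,s^*)-R,\qquad Z_Q:=Z_{Q,s^*}.$$

We call $\Delta(Q)$ the *excess rate* of $Q$. We have

$$0\le J(Q)\le\min\{\Delta(Q),s^*\},\qquad \|Z_Q-Z_{Q'}\|_{L^2(P)}^2\le4\,[J(Q)+J(Q')].\tag{3.1}$$

To see that $J\ge0$, let $D'$ be the derivative of $-P\log Z_{Q,s}$ at $s^*$. The supremum defining $R(P,Q,D')$ is attained at $s^*$, so

$$F(P,Q,s^*)=R(P,Q,D')+s^*(D'-D)\ge R(P,D')+s^*(D'-D)\ge R.$$

The bound $J\le s^*$ follows from $F(\mu,Q,s)\le s$. For the last inequality in (3.1), combine $J((Q+Q')/2)\ge0$ with

$$\log\tfrac{z+z'}2\ge\tfrac12(\log z+\log z')+\tfrac18(z-z')^2,\qquad z,z'\in(0,1].$$

Set $v:=\frac12\kappa^5e^{-2/\kappa^2}$ and $a:=v\kappa^2/5$. Call a pair $(\mu,Q)$ *regular* if

$$F(\mu,Q,s^*)\ge R-a\quad\text{and}\quad F(\mu,Q,2s^*)\le R+a.$$

**Lemma 3.1. (Curvature in the slope)** *If $(\mu,Q)$ is regular, then $f:=F(\mu,Q,\cdot)$ satisfies $v\le-f''\le1/4$ on $[0,2s^*]$. It has a unique maximizer on $[0,\infty)$, which lies in $[\kappa/2,2s^*)$.*

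**Proof.** Let $Q_{x,s}(dy):=e^{-s\rho(x,y)}Q(dy)/Z_{Q,s}(x)$. Then $-f''(s)$ is the $\mu$-average of the variance of $\rho(x,\cdot)$ under $Q_{x,s}$, so it is at most $1/4$. Since $Q_{x,s}\ge e^{-|s-u|}Q_{x,u}$, we have $-f''(s)\ge-e^{-|s-u|}f''(u)$.

For some $u\in(0,2s^*)$,

$$(s^*)^2f''(u)=f(0)-2f(s^*)+f(2s^*)\le-R+3a\le-\kappa/2.$$

Hence $-f''\ge v$ on $[0,2s^*]$. If $f'(2s^*)\ge0$, then $f(2s^*)-f(s^*)\ge v\kappa^2/2>2a$, contrary to regularity. So the maximizer is unique and less than $2s^*$. It is at least $\kappa/2$ because $f(s)\le s$ and $f(s^*)\ge\kappa/2$. ∎

The $n^{-1/2}$ prefactor in the next estimate is known from Yang and Zhang [20]; see also [2]. We need it uniformly in $Q$.

**Theorem 3.2. (Uniform second-order AEP)** *For $n\ge C$, every data string, and every $Q$ such that $(P_n,Q)$ is regular,*

$$\Big|L_n(Q)-R(P_n,Q,D)-\frac{\log n}{2n}\Big|\le\frac Cn.$$

**Proof.** Let $s$ maximize $F(P_n,Q,\cdot)$. Take independent $Y_i\sim Q_{x_i,s}$ and put $W:=\sum_i\rho(x_i,Y_i)-nD$. Then $EW=0$, and $\sigma^2:=\operatorname{Var}W\in[nv,n/4]$. A change of measure gives

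$$Q^n(B(x_1^n,D))=e^{-nR(P_n,Q,D)}\,E\big[e^{sW}\mathbf 1\{W\le0\}\big].$$

The third absolute central moment of each summand is at most its variance. By the Berry–Esseen theorem, the distribution function of $W$ is therefore within $C_0/\sigma$ of that of $N(0,\sigma^2)$, with $C_0$ absolute.

It follows that each unit interval has probability at most $C/\sigma$. Summing over unit intervals and using $s\ge\kappa/2$ bounds the expectation above by $C/\sigma$. It also follows that $\Pr\{-w<W\le0\}\ge1/\sigma$ for a large absolute constant $w$, once $\sigma\ge w$. So the expectation is at least $e^{-2s^*w}/\sigma$. ∎

## 4 Consistency and Rates of Lossy MLEs

We return to a possibly unbounded $\rho$. Since $T$ has no topology, we express consistency through codebook rates. Let $F_M$, $R_M$ and $Z^M$ be defined as before, with $\rho$ replaced by $\min\{\rho,M\}$. A sequence $(Q_n)$ is *consistent* if

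$$\limsup_{n\to\infty}R_M(P,Q_n,D+\eta)\le R(P,D)\qquad\text{for all }M>0,\ \eta>0.\tag{4.1}$$

We show below that this is equivalent to weak convergence to $\mathcal Q^*$ in the setting of [6].

Let $m(x):=\inf_y\rho(x,y)$. Call $D$ *proper* unless $D=Pm$ and $m$ is not $P$-a.s. constant. At most one level is improper, and the assumption $m\le D$ of [6] makes $D$ proper.

**Theorem 4.1. (Universal consistency of lossy MLEs)** *For standard Borel alphabets and separable $\rho$, the following are equivalent.*

*(i) The class $\mathcal F:=\{e^{-\rho(\cdot,y)}:y\in T\}$ is universal Glivenko–Cantelli.*

*(ii) For every stationary ergodic source and every proper $D$, with probability one every sequence of approximate lossy MLEs is consistent.*

*(iii) For every i.i.d. source and every $D$ with $m(X_1)\le D$ a.s., every sequence of exact lossy MLEs is a.s. consistent.*

### 4.1 Remarks about Theorem 4.1

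**The meaning of consistency.** Condition (4.1) is equivalent to

$$\limsup_{n\to\infty}F_M(P,Q_n,s)\le R(P,D)\qquad\text{for all integers }M\ge1\text{ and rationals }s\ge0.\tag{4.2}$$

We may assume $R(P,D)<\infty$. One direction follows from $F_M(P,Q,s)\le R_M(P,Q,D+\eta)+s\eta$.

For the other, $F_M$ is $(M+D)$-Lipschitz in $s$, so (4.2) holds uniformly on $[0,K]$, where $K:=(R(P,D)+1)/\eta$. For large $n$ and all $s\ge K$, concavity gives

$$F_M(P,Q_n,s)\le\frac sKF_M(P,Q_n,K)\le s\eta.$$

These two facts give (4.1).

If $\rho\le1$ and $P\in\mathcal P_\kappa$, then (4.2) makes $(P,Q_n)$ eventually regular. By Lemma 3.1, consistency then means simply that $R(P,Q_n,D)\to R(P,D)$.

**The compact case.** Let $T$ be a compact metric space and $\rho(x,\cdot)$ be continuous. Then $\rho$ is separable. The class $\mathcal F$ is a continuous image of $T$ in each $L^1(\mu)$, so (i) holds. An arbitrary measurable source alphabet is allowed here, since $x$ can be replaced by $\rho(x,\cdot)\in C(T)$.

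Moreover, $\Theta$ is weakly compact, $F_M(P,\cdot,s)$ is weakly continuous, and $R(P,Q,D)=\sup_{M,s}F_M(P,Q,s)$. So (4.2) holds exactly when every weak limit point of $(Q_n)$ lies in $\mathcal Q^*$. Thus Theorem 4.1 contains [6, Theorem 4.1].

**Extensions.** Condition (i) needs neither local compactness nor continuity. It holds for every positive power of a complete separable metric on $S=T$, because $\mathcal F$ is then equicontinuous and every $\mu$ is tight. This covers separable Banach spaces, with no moment assumption on the source. It also holds for separable VC-subgraph classes, such as $\rho(x,y)=\mathbf 1\{x-y\notin(-1,1]\}$ on $\mathbb R$.

**Proof.** *(i) ⇒ (ii).* Assume $R(P,D)<\infty$. We first show that

$$\limsup_{n\to\infty}\ \inf_\Theta L_n\le R(P,D)\quad\text{a.s.}\tag{4.3}$$

Take $Q$ with $R(P,Q,D)<\infty$, and suppose it is exceptional in Theorem 2.1. Then $P\{m<\rho_Q\}>0$, since otherwise $m=\rho_Q$ a.s. and $D$ is improper. So some $y\in T_0$ has $P\{\rho(\cdot,y)<\rho_Q\}>0$.

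For $0<\epsilon<1$, the measure $Q':=(1-\epsilon)Q+\epsilon\delta_y$ satisfies

$$P\rho_{Q'}<D,\qquad R(P,Q',D)\le R(P,Q,D)-\log(1-\epsilon).$$

Hence there is a minimizing sequence of nonexceptional measures, and Theorem 2.1 gives (4.3).

Now fix $M$ and $s$. The function $e^{-s\min\{\rho,M\}}$ is a Lipschitz function of $e^{-\rho}$, and $\log$ is Lipschitz on $[e^{-sM},1]$. Total boundedness in $L^1(\mu)$ is preserved by Lipschitz transformations and by closed convex hulls. So the class $\{\log Z^M_{Q,s}:Q\in\Theta\}$ is totally bounded in every $L^1(\mu)$, and by Theorem 2.2 it has finite bracketing numbers.

The ergodic theorem, applied to the endpoints of the brackets, gives

$$\sup_Q|F_M(P_n,Q,s)-F_M(P,Q,s)|\to0\quad\text{a.s.}$$

Since $F_M(P_n,Q,s)\le F(P_n,Q,s)\le L_n(Q)$, this and (4.3) yield (4.2) for all approximate lossy MLEs, outside a single null set.

*(ii) ⇒ (iii)* is immediate.

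*(iii) ⇒ (i).* Suppose (i) fails. By Theorem 2.2 there are $0<\alpha<\beta$ and letters $y_1,y_2,\ldots$ such that every pattern of the alternatives $\rho(x,y_j)<\alpha$ and $\rho(x,y_j)>\beta$ occurs for some $x$. By the Jankov–von Neumann selection theorem, any law on these patterns is induced by some $P$ on $S$; compare [19, Section 3.1].

Choose $P$ so that the first alternative always holds for $j=1$, and holds independently with probability $p>0$ for each $j\ge2$. Take $p$ and $\eta>0$ so small that $(1-p)\beta>\alpha+\eta$, and set $D=\alpha$. Then $m(X_1)\le D$ a.s., and $\delta_{y_1}$ shows that $R(P,D)=0$.

For each $n$ there is a.s. a first $j\ge2$ with $\rho(X_i,y_j)<\alpha$ for all $i\le n$. The point mass $\delta_{y_j}$ has lossy likelihood one, so it is an exact lossy MLE. But $R_\beta(P,\delta_{y_j},D+\eta)=\infty$, and (iii) fails. ∎

### 4.2 Rates of Convergence

From now on the source is i.i.d., $0\le\rho\le1$, and the notation of Section 3 applies. For a class $\mathcal G$ put $U(\mathcal G):=E\sup_{g\in\mathcal G}|(P_n-P)g|$, and define

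$$\omega_n(\delta):=U\big(\{Z_Q-Z_{Q'}:\ J(Q)<\delta^2,\ J(Q')<\delta^2\}\big).$$

**Theorem 4.2. (Excess rate of lossy MLEs)** *Let $0\le\rho\le1$ and let the source be i.i.d. with $P\in\mathcal P_\kappa$. Suppose $r\ge1/n$ satisfies*

$$\omega_n(\delta)\le\delta\sqrt r\qquad\text{for all }\delta\ge\sqrt r.\tag{4.4}$$

*If $t\ge1$, $\epsilon\ge0$ and $r+t/n+\epsilon\le c$, then with probability at least $1-2e^{-t}$ every $\epsilon$-lossy MLE $\hat Q$ satisfies*

$$R(P,\hat Q,D)-R(P,D)\le C\Big(r+\frac tn+\epsilon\Big).$$

*Condition (4.4) holds with:*

*(a) $r=Ck/n$, if $T$ has $k$ letters;*

*(b) $r=Cn^{-(V+2)/(2V+2)}$, if for all $\mu$ and $u\in(0,1)$ the class $\{\rho(\cdot,y):y\in T\}$ is covered by $Au^{-V}$ balls of radius $u$ in $L^2(\mu)$ (here $C$ also depends on $A$ and $V$);*

*(c) $r=C/n$, if $S=T=[0,1]$ and $\rho(x,y)=(x-y)^2$.*

If $T\subset\mathbb R^d$ is compact and $\rho(x,\cdot)$ is $\nu$-Hölder uniformly in $x$, then (b) applies with $V=d/\nu$. Taking $t=2\log n$ gives the almost sure rate $O(r+\epsilon_n+n^{-1}\log n)$.

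The localization in the proof follows [9]. The use of convex-hull entropy in (b) follows van de Geer's analysis of classical mixture MLEs [16]. In (c) we count the zeros of an analytic optimality certificate. That idea appears in work on finite supports by Rose [14] and by Polyanskiy and Wu [13]. Zhang and Volgushev [22] obtain parametric rates for the classical mixture MLE when the true mixing distribution is finitely supported. Part (c) concerns the lossy MLE, and is uniform over sources that need not be mixtures.

**Proof.** We use two standard tools. Symmetrization, desymmetrization [17, Section 2.3] and contraction [11, Theorem 4.12] show that, for $L$-Lipschitz maps $\phi_x$ with $\phi_x(0)=0$,

$$U\big(\{x\mapsto\phi_x(g(x)):g\in\mathcal G\}\big)\le CL\Big[U(\mathcal G)+n^{-1/2}\sup_{\mathcal G}|Pg|\Big].\tag{4.5}$$

Talagrand's inequality [1] shows that, if $|g|\le b$ and $Pg^2\le\sigma^2$ on $\mathcal G$, then with probability at least $1-e^{-u}$,

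$$\sup_{\mathcal G}|(P_n-P)g|\le C\big[U(\mathcal G)+\sigma\sqrt{u/n}+bu/n\big].\tag{4.6}$$

Fix $Q^\circ$ with $\Delta(Q^\circ)<1/n$. For $Q\in\Theta$ and $0\le s\le2s^*$ put

$$h_{Q,s}:=\log Z_{Q,s}-\log Z_{Q^\circ},\qquad e(Q,s):=J(Q)+(s-s^*)^2,$$

and let $\mathcal H_\delta:=\{h_{Q,s}:e(Q,s)<\delta^2\}$.

*Step 1: Localization.* Let $\delta\ge\sqrt r$. We claim that $|h|\le C$ and $Ph^2\le C\delta^2$ on $\mathcal H_\delta$, and that $U(\mathcal H_\delta)\le C\delta\sqrt r$. Write

$$Z_{Q,s}-Z_{Q^\circ}=(Z_Q-Z_{Q^\circ})-\int_{s^*}^s\!\int\rho(\cdot,y)e^{-u\rho(\cdot,y)}\,Q(dy)\,du.\tag{4.7}$$

By (3.1), this function has $L^2(P)$-norm at most $C\delta$. The first term contributes at most $\delta\sqrt r$ to $U$.

For the second term, recall that $J\le s^*$ on all of $\Theta$. Applying (4.4) at $\delta^2=s^*+1$ therefore gives $U(\{e^{-s^*\rho(\cdot,y)}:y\in T\})\le C\sqrt r$. For $u\le2s^*$, the function $\rho e^{-u\rho}$ is a $C$-Lipschitz function of $e^{-s^*\rho}$. By (4.5) and integration over $|u-s^*|<\delta$, the second term contributes at most $C\delta\sqrt r$.

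Finally, $\log$ is $C$-Lipschitz on $[e^{-2s^*},1]$. Another use of (4.5) proves the claim.

*Step 2: A uniform deviation bound.* For $K\ge1$ and $j\ge0$, apply (4.6) to $\mathcal H_{\delta_j}$ with

$$\delta_j^2=2^jK(r+t/n),\qquad u=t+j+1.$$

Since $u/n\le\delta_j^2/K$, the resulting bound is at most $C\delta_j^2/\sqrt K$. The failure probabilities sum to less than $e^{-t}$. For each $(Q,s)$, use the least $j$ with $e(Q,s)<\delta_j^2$. Given $\gamma>0$, a large enough $K$ then yields

$$|(P_n-P)h_{Q,s}|\le\gamma\,e(Q,s)+C_\gamma(r+t/n)\qquad\text{for all }Q\text{ and }s\le2s^*.\tag{4.8}$$

By Hoeffding's inequality, $|(P_n-P)\log Z_{Q^\circ}|\le s^*\sqrt{t/n}$ with probability at least $1-e^{-t}$. We work on the intersection of these two events.

Note that $e(Q,s)\le\kappa^{-2}+\kappa^{-4}$. Choose $\gamma\le v/4$ small, and then $c$ small, so that

$$|F(P_n,Q,s)-F(P,Q,s)|\le a/4\qquad\text{for all }Q\text{ and }s\le2s^*.\tag{4.9}$$

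Since $n\ge1/c$, we may also take $n$ to be large.

*Step 3: Cancellation of the logarithmic term.* By (3.1) and (4.9), both $(P,Q^\circ)$ and $(P_n,Q^\circ)$ are regular. Lemma 3.1 and (4.9) give $R(P_n,Q^\circ,D)\le R+1/n+a/4$. For small $c$, (2.1) and Theorem 3.2 now imply

$$R(P_n,\hat Q,D)\le L_n(\hat Q)\le L_n(Q^\circ)+\epsilon\le R+a/2.$$

Together with (3.1) and (4.9), this shows that $(P_n,\hat Q)$ and $(P,\hat Q)$ are regular too. So Theorem 3.2 applies to both $\hat Q$ and $Q^\circ$. The terms $(\log n)/2n$ cancel, leaving

$$R(P_n,\hat Q,D)\le R(P_n,Q^\circ,D)+\epsilon+C/n.\tag{4.10}$$

*Step 4: Comparison of slopes.* Let $\tilde s$, $\hat s$ and $s^\circ$ maximize $F(P,\hat Q,\cdot)$, $F(P_n,Q^\circ,\cdot)$ and $F(P,Q^\circ,\cdot)$, respectively. All three lie in $[0,2s^*]$. By (4.10),

$$F(P,\hat Q,\tilde s)-F(P,Q^\circ,\hat s)\le(P_n-P)(h_{\hat Q,\tilde s}-h_{Q^\circ,\hat s})+\epsilon+C/n.\tag{4.11}$$

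The first term on the left equals $R+\Delta(\hat Q)$. By Lemma 3.1,

$$\Delta(\hat Q)\ge J(\hat Q)+\tfrac v2(\tilde s-s^*)^2\ge\tfrac v2\,e(\hat Q,\tilde s).$$

In the same way $\frac v2(s^\circ-s^*)^2\le1/n$, and hence

$$F(P,Q^\circ,\hat s)\le R+\tfrac1n-\tfrac v2(\hat s-s^\circ)^2\le R+\tfrac2n-\tfrac v4(\hat s-s^*)^2.$$

Substituting these bounds and (4.8) into (4.11) gives

$$\Delta(\hat Q)+\tfrac v4(\hat s-s^*)^2\le\tfrac{2\gamma}v\Delta(\hat Q)+\gamma(\hat s-s^*)^2+C(r+t/n+\epsilon).$$

Since $\gamma\le v/4$ and $\Delta(\hat Q)<\infty$, the main bound follows.

It remains to verify (4.4) in the three cases. Since $J\le s^*$, it suffices to consider $\delta^2\le s^*+1$. By (3.1), the functions defining $\omega_n(\delta)$ have $L^2(P)$-norm at most $\sqrt8\,\delta$.

*Case (a).* These functions lie in a linear space of dimension at most $k$. Expansion in an orthonormal basis gives $\omega_n(\delta)\le\sqrt8\,\delta\sqrt{k/n}$.

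*Case (b).* Put $q:=V/(V+2)$. The class $\{e^{-s^*\rho(\cdot,y)}\}$ has covering numbers at most $Cu^{-V}$. By [17, Theorem 2.6.9], its closed convex hull has $L^2(\mu)$-entropy at most $Cu^{-2q}$, uniformly in $\mu$. The same then holds for the differences $Z_Q-Z_{Q'}$, so their uniform entropy integral satisfies $\mathcal J(\delta)\le C\delta^{1-q}$.

For a class bounded by one, with $L^2(P)$-norms less than $\delta<1$, [18, Theorem 2.1] bounds $U$ by a constant times $\mathcal J(\delta)/\sqrt n+\mathcal J(\delta)^2/(n\delta^2)$. After rescaling by a constant, we obtain

$$\omega_n(\delta)\le C\big(\delta^{1-q}n^{-1/2}+\delta^{-2q}n^{-1}\big).$$

For $\delta^2\ge r_0:=n^{-1/(1+q)}$ this is at most $C\delta\sqrt{r_0}$. Finally, $1/(1+q)=(V+2)/(2V+2)$.

*Case (c).* By compactness there is a $Q^*$ with $J(Q^*)=0$. Consider the entire function

$$g(z):=1-\int\frac{e^{-s^*(x-z)^2}}{Z_{Q^*}(x)}\,P(dx).\tag{4.12}$$

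For $y\in[0,1]$, $g(y)$ is the derivative of $J$ at $Q^*$ in the direction of $\delta_y$, so $g(y)\ge0$. The inequality $-\log u\ge1-u$ gives $J(Q)\ge\int g\,dQ$.

Let $p$ be the monic polynomial whose roots are the zeros of $g$ in $|z|\le2$, counted with multiplicity. We claim that, uniformly over $\mathcal P_\kappa$,

$$\deg p\le C,\qquad |p|\le Cg\ \text{ on }[0,1].\tag{4.13}$$

Indeed, $|g(z)|\le1+e^{s^*(1+|z|^2)}$, and $g(z_0)\ge1/2$ at $z_0:=1+\sqrt{1+(\log2)/\kappa}$. If (4.13) failed along a sequence $g_j$, Montel's theorem would give a subsequence converging locally uniformly to a nonzero entire function. Choose a circle $|z|=\varrho\in(2,3)$ on which the limit has no zeros.

By Rouché's theorem, the number of zeros of $g_j$ inside this circle is eventually constant. Let $\tilde p_j$ be the monic polynomial with those zeros. The function $g_j/\tilde p_j$ has no zeros in the disc, and its modulus on the circle is bounded below uniformly in $j$. By the minimum principle, the same lower bound holds inside. Since $|\tilde p_j|\ge|p_j|$ on $[0,1]$, we reach a contradiction, and (4.13) is proved.

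Write $(p(z)-p(y))/(z-y)=\sum_{l<\deg p}y^lp_l(z)$, where $p_l$ is monic of degree $\deg p-1-l$. Then

$$\frac1{z-y}=\sum_{l<\deg p}y^l\,\frac{p_l(z)}{p(z)}+\frac{p(y)}{(z-y)p(z)}.$$

Insert this into Cauchy's formula for $e^{-s^*(x-y)^2}$ on $|z|=3$, and integrate against $Q$. The result is

$$Z_Q(x)=\sum_{l<\deg p}a_l(x)\int y^l\,Q(dy)+b_Q(x),\tag{4.14}$$

where

$$a_l(x)=\frac1{2\pi i}\oint e^{-s^*(x-z)^2}\frac{p_l(z)}{p(z)}\,dz,\qquad b_Q(x)=\oint e^{-s^*(x-z)^2}\beta_Q(z)\,dz,$$

and $|\beta_Q(z)|\le\int|p|\,dQ\le CJ(Q)$ on the contour.

When $J(Q)<\delta^2$, we thus have $|b_Q|\le C\delta^2$. These remainders contribute at most

$$C\delta^2\oint E\big|(P_n-P)e^{-s^*(\cdot-z)^2}\big|\,|dz|\le C\delta^2/\sqrt n$$

to $\omega_n(\delta)$. The differences of the finite sums in (4.14) lie in a space of bounded dimension and have norm at most $C(\delta+\delta^2)$. As in case (a), we conclude that $\omega_n(\delta)\le C\delta/\sqrt n$. ∎

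In cases (a) and (c) we also obtain a rate for the convergence $\hat Q_n\to\mathcal Q^*$ itself. Let $W_1$ denote the Wasserstein distance.

**Corollary 4.3. (Distance to the optimal distributions)** *Fix an i.i.d. source with $P\in\mathcal P_\kappa$, and let $\hat Q_n$ be $O(1/n)$-lossy MLEs.*

*In case (a), the total variation distance from $\hat Q_n$ to $\mathcal Q^*$ is $O_P(n^{-1/2})$.*

*In case (c), if $P$ has infinite support, then $\mathcal Q^*=\{Q^*\}$ and $W_1(\hat Q_n,Q^*)=O_P(n^{-1/4})$. This improves to $O_P(n^{-1/2})$ if the function (4.12) has $g''>0$ at each of its zeros in $[0,1]$.*

**Proof.** Constants may now depend on $P$. By Theorem 4.2, $J(\hat Q_n)\le\Delta(\hat Q_n)=O_P(1/n)$. In both cases $\mathcal Q^*$ is nonempty by compactness, and we fix $Q^*\in\mathcal Q^*$.

In case (a), $Q\in\mathcal Q^*$ exactly when $J(Q)=0$ and $\partial_sF(P,Q,s^*)=0$. By (3.1), this is the finite-dimensional linear system

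$$Z_Q=Z_{Q^*}\ \text{ in }L^2(P),\qquad \iint\frac{\rho(x,y)e^{-s^*\rho(x,y)}}{Z_{Q^*}(x)}\,Q(dy)P(dx)=D.$$

If $\Delta(Q)\le a$, Lemma 3.1 gives $|\partial_sF(P,Q,s^*)|\le C\sqrt{\Delta(Q)}$. Together with (3.1), this shows that $Q$ solves the system up to an error $C\sqrt{\Delta(Q)}$. Hoffman's theorem [8] bounds the distance to a nonempty polyhedron by a constant times the error in its constraints, which proves the first statement.

In case (c), we first show that the $a_l$ are linearly independent in $L^2(P)$. They are entire, and $P$ has infinite bounded support, so a linear relation among them holds for all $x$. Multiplying it by $e^{s^*x^2}$ and differentiating at $x=0$ gives

$$\oint z^je^{-s^*z^2}\frac{w(z)}{p(z)}\,dz=0\qquad\text{for all }j\ge0,$$

where $w$ is the corresponding combination of the $p_l$. So $w/p$ has no poles. Since $\deg w<\deg p$, we get $w=0$, and the relation is trivial.

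By (3.1) and (4.14), the moments of $Q-Q^*$ of order less than $\deg p$ are therefore $O(\sqrt{J(Q)})$. Division by $p$ and (4.13) extend this to

$$\int\psi\,d(Q-Q^*)=O\big(\sqrt{J(Q)}\big)\qquad\text{for each fixed polynomial }\psi.$$

Let $y_1,\ldots,y_N$ be the zeros of $g$ in $[0,1]$. They carry $Q^*$. Let $\ell(y)$ be the distance from $y$ to this set. The choice $\psi(y)=\prod_j(y-y_j)^2$ gives $\int\ell^2dQ=O(\sqrt{J(Q)})$.

Move each $y$ to its nearest $y_j$. Taking $\psi$ to be the Lagrange interpolation polynomials shows that the resulting masses differ from those of $Q^*$ by $O(\int\ell\,dQ+\sqrt{J(Q)})$. Hence

$$W_1(Q,Q^*)\le C\Big(\int\ell\,dQ+\sqrt{J(Q)}\Big)\le CJ(Q)^{1/4}.$$

This proves uniqueness and the first rate. If $g''>0$ at each $y_j$, then $\ell^2\le Cg$, so $\int\ell\,dQ\le C\sqrt{J(Q)}$. ∎

### 4.3 Optimality of the Rates

The lower bounds below apply to all estimators. Each setting has a compact $T$ and a continuous $\rho$, as in [6], and the distortion function does not depend on $n$.

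**Theorem 4.4. (Minimax lower bounds)** *Consider one of the following settings.*

*(a) $T$ has $k$ letters with $4\le k\le\sqrt n/2$, $S=[0,1]^T$, $\rho(x,y)=x(y)$, $0<D<1$, and $r_n=k/n$.*

*(b) $T=[0,1]^d$, $0<\nu\le1$, $S$ consists of all $x:T\to[0,1]$ with $|x(y)-x(y')|\le\|y-y'\|_\infty^\nu$, $\rho(x,y)=x(y)$, $0<D<1$, and $r_n=n^{-(V+2)/(2V+2)}$ with $V=d/\nu$.*

*(c) $S=T=[0,1]$, $\rho(x,y)=(x-y)^2$, $0<D<1/4$, and $r_n=1/n$.*

*There are $\kappa,c,n_0>0$, depending only on $D$ (and on $d,\nu$ in (b)), such that for $n\ge n_0$ every estimator $\tilde Q_n$ based on $n$ i.i.d. observations satisfies*

$$\sup_{P\in\mathcal P_\kappa}\Pr\big\{R(P,\tilde Q_n,D)-R(P,D)\ge c\,r_n\big\}\ge\tfrac17.$$

**Proof.** We build sources from a backward channel, as in the equality case of the Shannon lower bound, and then use the testing arguments of Assouad and Le Cam [15, Chapter 2].

Let $\mu$ be a finitely supported measure on $S$, and let $s>0$. Suppose that, on the support of $\mu$, $e^{-s\rho(x,y)}$ is a fixed constant times $f_y(x)$, where $\mu f_y\le1$ for all $y$. Put $f_Q:=\int f_y\,Q(dy)$. Let $Q_0$ be carried by letters with

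$$\mu f_y=1,\qquad \mu[f_y\,\rho(\cdot,y)]=D,$$

and let $P:=f_{Q_0}\mu$. Then $\partial_sF(P,Q_0,s)=0$. Moreover, the inequality $\log u\ge2(1-u^{-1/2})$ gives

$$F(P,Q,s)-F(P,Q_0,s)=P\log\frac{f_{Q_0}}{f_Q}\ge\mu\big(\sqrt{f_{Q_0}}-\sqrt{f_Q}\big)^2.$$

It follows that

$$R(P,D)=F(P,Q_0,s),\qquad \Delta(Q)\ge\mu\big(\sqrt{f_{Q_0}}-\sqrt{f_Q}\big)^2.\tag{4.15}$$

*Cases (a) and (b).* We need an even integer $N\ge2$ and a height $\zeta\le1/16$ with $N\le4\zeta\sqrt n$. We also need a function $|u|\le1/4$ on $T$, disjointly supported functions $|\phi_j|\le\zeta$, and letters $y_j^\pm$, for $1\le j\le N$, such that

$$\phi_j(y_j^\pm)=\pm\zeta,\qquad u(y_j^\pm)=(-1)^j/4.$$

In (a), take $\zeta=1/16$ and $N=2\lfloor k/4\rfloor$, and set all unspecified values to zero.

In (b), let $u(y)$ be $\frac32(y^{(1)}-\frac12)$ truncated to $[-\frac14,\frac14]$, where $y^{(1)}$ is the first coordinate. Take $\zeta=c_1N^{-\nu/d}$. For a small constant $c_1$, the $2N$ letters can be placed in the slabs $y^{(1)}\le1/3$ and $y^{(1)}\ge2/3$ at mutual distances at least $2\zeta^{1/\nu}$. Put

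$$\phi_j(y):=\big(\zeta-\|y-y_j^+\|_\infty^\nu\big)_+-\big(\zeta-\|y-y_j^-\|_\infty^\nu\big)_+.$$

Let $N$ be the largest even integer with $N^{1+\nu/d}\le4c_1\sqrt n$. In both cases $N/n\ge c\,r_n$.

Let $\mu$ be uniform on $\xi\in\{\pm1\}^{N+1}$, and define

$$f_y(\xi):=1+u(y)\xi_0+\sum_{j=1}^N\phi_j(y)\xi_j\in\big[\tfrac{11}{16},\tfrac{21}{16}\big].$$

The quantity $I:=\mu[f_y\log f_y]$ is the same at all the letters $y_j^\pm$. Jensen's inequality and $\log f\le f-1$ give $1/32\le I\le17/256$.

Set $s:=7/\min\{D,1-D\}$, and identify $\xi$ with the source letter

$$x_\xi(y):=D+\frac{I-\log f_y(\xi)}s.$$

This map is injective, and $x_\xi$ takes values in $[0,1]$. In (b), $y\mapsto f_y(\xi)$ has Hölder constant at most $7/2$, so $x_\xi\in S$. We have $e^{-s\rho}=e^{-sD-I}f_y$, and each $y_j^\pm$ has mean distortion $D$ under $f_y\mu$.

Let $\tau:=1/(4\sqrt n)$, so that $N\tau\le\zeta$. For $\theta\in\{\pm1\}^N$ define

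$$Q_\theta(y_j^\pm):=\frac{1\pm\theta_jN\tau/\zeta}{2N},\qquad P_\theta:=f_{Q_\theta}\mu=\Big(1+\tau\sum_j\theta_j\xi_j\Big)\mu.$$

We check that $P_\theta\in\mathcal P_\kappa$ for $\kappa:=\min\{1/64,1/(10s)\}$. By (4.15),

$$R(P_\theta,D)=I-P_\theta\log f_{Q_\theta}\ge1/32-N\tau^2\ge1/64.$$

For each $\xi$, one of $y_1^+,y_2^+$ has $f_y(\xi)\ge19/16$, and hence distortion at most $D-1/(10s)$. So $R(P_\theta,D-\kappa)\le\log2$.

Let $H$ be the number of indices $j$ for which $\theta_j$ differs from the sign of $\int\phi_j\,d\tilde Q_n$, where zero counts as positive. By (4.15) and the orthonormality of the $\xi_j$,

$$\Delta(\tilde Q_n)\ge\tfrac16\,\mu\big(f_{Q_\theta}-f_{\tilde Q_n}\big)^2\ge\tfrac16\tau^2H.$$

If $\theta$ and $\theta'$ differ in one coordinate, the relative entropy between $P_\theta$ and $P_{\theta'}$ is at most $8\tau^2=1/(2n)$. By Pinsker's inequality, their $n$-fold products are within $1/2$ in total variation. For uniformly random $\theta$ we therefore have $EH\ge N/4$. Since $H\le N$, this gives $\Pr\{H\ge N/8\}\ge1/7$. On that event, $\Delta(\tilde Q_n)\ge N/(768n)$.

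*Case (c).* Let $w\in(0,1/2)$ solve $w(1-w)=D$, and put

$$s:=\frac1{1-2w}\log\frac{1-w}w,\qquad G(y):=e^{-sy^2}+e^{-s(1-y)^2}.$$

The critical points of $G$ solve $\log\frac y{1-y}=s(2y-1)$. They are $w$, $\frac12$ and $1-w$, and the outer two are the maximizers.

Take $\mu$ to be counting measure on $\{0,1\}$, and let $f_y(x):=e^{-s(x-y)^2}/G(w)$. Then $f_w$ and $f_{1-w}$ are the Bernoulli laws with means $w$ and $1-w$, and each has mean distortion $D$. For large $n$, (4.15) thus applies to the Bernoulli sources with means $\pi_\pm:=\frac12\pm\frac1{8\sqrt n}$.

It gives $R(P,D)=h(\pi_\pm)-h(w)$, where $h$ is the binary entropy. Also $R(P,0)\le\log2$. So both sources lie in a fixed $\mathcal P_\kappa$.

By (4.15), $\Delta(Q)\ge(\sqrt{\pi_\pm}-\sqrt{f_Q(1)})^2$, and no $Q$ makes this less than $c/n$ for both signs. The two $n$-fold products are within $1/2$ in total variation. Under one of them, therefore, $\Delta(\tilde Q_n)\ge c/n$ with probability at least $1/4$. ∎

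## 5 Conclusions

For separable distortion functions on standard Borel alphabets, the compactness and continuity assumptions of [6] can be replaced by one condition that is necessary and sufficient for universal consistency (Theorem 4.1). For i.i.d. sources, bounded distortion and interior distortion levels, we obtained finite-sample bounds on the excess rate of lossy MLEs (Theorem 4.2). In two cases these give rates of convergence to the optimal distributions (Corollary 4.3). In the three settings of Theorem 4.4, the bounds on the excess rate have the minimax order, with no logarithmic loss.

The lower bounds are worst-case statements, and a particular distortion function with covering exponent $V$ may allow a faster rate. We have not shown that the exponents in Corollary 4.3 are optimal. Rates for dependent sources, for unbounded distortion, and for codebook distributions with memory are not addressed here.
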